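\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}

\title{A Staircase Tradeoff Between Reading Cost and Information Leakage in Multi-Round Private Top $r$ Sparsification with Long Subpackets and Minimum Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
In federated learning (FL) with top $r$ sparsification, each user works on an $r$ fraction of the model, and the choice of that fraction is private. We consider a model stored in $N\geq2$ non-colluding databases. An unlimited number of users, one per round, each read and update an $r$ fraction of its subpackets. All values must stay perfectly private, and each database may learn at most $\Lambda$ bits per round, on average, about the indices. We determine what this leakage buys for large models with long subpackets, in the limit $r\to0$. With asymptotically minimum storage, no key shared by the users, and $\Lambda=r^{-\beta}$ where $1/\beta$ is not an integer, the optimal average reading cost is $(\lceil1/\beta\rceil+o(1))\frac{N}{N-1}r$. The $d$th step of this staircase is located at $\Lambda=\Theta(r^{-1/d})$. In particular, $O(1/r)$ bits per round, regardless of the model size, bring the reading cost within any fixed factor greater than one of $\frac{N}{N-1}r$. The scheme forms segments according to the time of the last visit and reveals only rounded counts per segment. The converse covers all zero-error schemes, including nonlinear and interactive ones. If storage and shared keys are unlimited and the cost is the amount of storage accessed, the same staircase is optimal without the factor $\frac{N}{N-1}$.
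\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{FL} trains a common model on data that stays with the users. Top $r$ sparsification \cite{topk} lowers its communication cost by restricting each user to the most significant $r$ fraction of the model. Both the values and the indices of this part depend on the user's data. Private read-update-write (PRUW) \cite{JJ,pruw} protects them in the information theoretic sense by spreading the model over non-colluding databases.

Vithana and Ulukus \cite{VU} asked what can be gained by allowing a controlled amount of leakage on the indices. Their schemes cut a model of $L$ parameters into $B$ segments and apply a secret permutation within each segment, so that a database learns only how many updates fall in each one. For a fixed number of databases, the storage is of order $L^2/B$, and a larger $B$ trades leakage for storage. Two questions remain. First, there is no converse, so the optimal tradeoff is unknown. Second, the analysis concerns one user in one round. If $T$ users apply the same permutation of $P$ subpackets to independent uniform sets of size $Pr$, then the permuted sets and the permutation determine the real sets. The leakage is therefore at least $T\log\binom{P}{Pr}-\log P!$ bits, which is almost everything for large $T$.

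Two approaches give zero leakage over many rounds. Schemes based on private information retrieval \cite{JJ,pruw} have constant communication overhead for long subpackets, but they use redundant storage, and each database processes all of its storage in every round. Oblivious RAM (ORAM) \cite{GO} accesses only part of the storage, but has an unavoidable logarithmic overhead \cite{LN}, even with several databases \cite{LSY}. The logarithmic bound survives a relaxation to differential privacy with a constant budget \cite{PY}. Constant overhead is possible with a logarithmic differential privacy budget for each single index \cite{PPY}. Tight converses for reading and updating coded storage are given in \cite{JiaJia}, without index privacy.

In this work, we find the optimal tradeoff between reading cost and index leakage at minimum storage, for long subpackets and small $r$. Unlike in \cite{VU}, the users take turns, send requests while reading, and write back what they have read. We show that the reading cost falls in integer steps: about $d$ times the baseline $\frac{N}{N-1}r$ is achievable with $O(r^{-1/d})$ bits of leakage per round, and any fixed multiple below $d+1$ requires $\Omega(r^{-1/d})$ bits. These are bits per round rather than per index, and they do not grow with the model. We prove the same law for the amount of storage accessed, with no limit on storage. This gives the sharp overhead of batched ORAM with stateless clients under a mutual information budget, in the same limit.

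The scheme starts from the idea in \cite{VU} of revealing only counts per segment. We form the segments in time rather than in space, and we round the counts. Merging and reshuffling on a schedule comes from hierarchical ORAM \cite{GO}, and the use of a large base appears in \cite{KLO}. The closest system is Cloak \cite{cloak}, which also reads a batch, permutes it and writes it back. Cloak fixes the temporal distribution of its accesses in advance, so its efficiency depends on the workload matching that distribution. Our scheme serves every request in its own round and pays for this in leakage.

The converse builds on the information transfer method \cite{PD,LN,LSY} and on the random queries of the chronogram method \cite{FS,PY}. It adds two ingredients. One is an input distribution that makes more random choices per round than the leakage can describe, at all time scales at once, with no loss in the leading constant. The other is a form of information transfer for databases that compute arbitrary functions, which is available because minimum storage forces their states to be nearly uniform.

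\section{Problem Formulation}\label{problem}

A model of $L=P\ell$ symbols from $\mathbb{F}_q$ consists of $P$ subpackets, each of $\sigma=\ell\log q$ bits. Logarithms are in base 2. The model is stored in $N\geq2$ databases that do not communicate with each other. We write
\begin{align}
k=Pr,\qquad \eta=\frac{N}{N-1},
\end{align}
where $r\in(0,1)$ is rational and $k$ is an integer. The initial states $S_1^{[0]},\dotsc,S_N^{[0]}$ are a randomized encoding of the initial model $W^{[0]}$. The state of each database has a fixed number of bits, and the \emph{storage} is the sum of these numbers.

In round $t=1,2,\dotsc$, a new user arrives with a set $X^{[t]}$ of $k$ subpacket indices and with updates $\Delta^{[t]}$ for these subpackets, which may be zero. The user knows $t$, has private randomness $\omega^{[t]}$, and holds a finite conversation with the databases. The replies and the next state of a database are arbitrary functions of $t$, its state, and the messages it receives.\footnote{Randomness needed by a database can be supplied by the user. This does not affect the converse, which does not limit uploads.} Messages are prefix-free binary strings. Users pass nothing to each other. In a \emph{keyed} scheme, they also share with the initial encoder an unlimited random key that is hidden from the databases.

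The \emph{view} $G_n^{[T]}$ of database $n$ consists of $S_n^{[0]}$ and its conversations in rounds $1$ to $T$. The following conditions must hold for all $n$, all $T$, and every joint distribution of the inputs $(W^{[0]},X^{[1:T]},\Delta^{[1:T]})$. The inputs are independent of the randomness of the scheme.\footnote{Inputs computed from values read earlier are covered, since those values are functions of earlier inputs.}

\emph{Correctness:} User $t$ decodes $W_i^{[t-1]}$ for all $i\in X^{[t]}$ with zero error. The model then becomes $W_i^{[t]}=W_i^{[t-1]}+\Delta_i^{[t]}$ for $i\in X^{[t]}$, and is unchanged elsewhere.

\emph{Privacy of the values and security of the model:}
\begin{align}\label{values}
I(W^{[0]},\Delta^{[1:T]};G_n^{[T]}\,|\,X^{[1:T]})=0.
\end{align}

\emph{Privacy of the indices:} With a leakage budget of $\Lambda$ bits per round,
\begin{align}\label{indices}
I(X^{[1:T]};G_n^{[T]})\leq\Lambda T.
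\end{align}

\emph{Reading and writing costs:} Take the expected number of bits downloaded in rounds $1$ to $T$, maximize over the inputs, and divide by $TP\sigma$. The reading cost $C_R$ is the upper limit of this ratio as $T\to\infty$. The writing cost $C_W$ is defined likewise for uploads.

\emph{Access cost:} Let the states be arrays of $w$-bit cells with $a$-bit addresses, where an address also identifies the database, and $w,a$ are chosen by the scheme. Each cell that is read or written in a round is charged $w+a+1$ bits in that round. The access cost $C_A$ is the total charge, normalized like $C_R$. This is the cell-probe measure used for ORAM, counted in bits.

For fixed $N,r,\Lambda$, we consider sequences of schemes with $P\to\infty$, in which $\ell$ and $q$ may be chosen freely for each $P$. There are two cases.

\textbf{Case 1:} $\kappa_1(r,\Lambda)$ is the infimum of $\liminf C_R/r$ over sequences with no key and with storage $(\eta+o(1))P\sigma$. This storage is asymptotically minimum, since every scheme without a key stores at least $\eta P\sigma$ bits by \eqref{minstorage} below.

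\textbf{Case 2:} $\kappa_2(r,\Lambda)$ is the infimum of $\liminf C_A/r$ over all sequences, keyed or not, with any storage.

\section{Main Result}\label{main}

\begin{theorem}\label{staircase}
Fix $N\geq2$. Let $(\kappa,\alpha)=(\kappa_1,\eta)$ in case 1 and $(\kappa,\alpha)=(\kappa_2,1)$ in case 2. The following hold as $r\to0$.
\begin{enumerate}
\item[(a)] If $\beta>0$ and $1/\beta$ is not an integer, then $\kappa(r,r^{-\beta})\to\alpha\lceil1/\beta\rceil$; see Table~\ref{tab}.
\item[(b)] For an integer $d\geq1$ and a constant $c\in(d,d+1)$,
\begin{align}
\inf\{\Lambda:\kappa(r,\Lambda)\leq\alpha c\}=\Theta(r^{-1/d}),
\end{align}
with constants that depend only on $N$ and $c$.
\item[(c)] If $\log\Lambda/\log\log(1/r)\to\infty$ and $\log\Lambda/\log(1/r)\to0$, then
\begin{align}
\kappa(r,\Lambda)=(\alpha+o(1))\frac{\log(1/r)}{\log\Lambda}.
\end{align}
\end{enumerate}
\end{theorem}

\begin{table}[h]
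\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
case & storage & shared key & cost & optimal value\\
\hline
1 & $(\frac{N}{N-1}+o(1))P\sigma$ & none & reading & $(\lceil1/\beta\rceil+o(1))\frac{N}{N-1}\,r$\\
\hline
2 & unlimited & unlimited & access & $(\lceil1/\beta\rceil+o(1))\,r$\\
\hline
\end{tabular}
\caption{Optimal costs with $r^{-\beta}$ bits of leakage per round, for non-integer $1/\beta$.}
\label{tab}
\end{table}

Theorem~\ref{staircase} follows from the next two theorems, which hold for every $r$.

\begin{theorem}[Achievability]\label{ach}
Fix $N\geq2$, $r$, $\epsilon\in(0,1]$, and integers $d\geq1$, $b\geq2$ with $b^d\geq1/(\epsilon r)$. If $N-1$ divides $\ell$, there is a scheme without a key that has leakage
\begin{align}\label{leakbound}
\Lambda=db\log\big(e(2+1/\epsilon)\big).
\end{align}
As $P\to\infty$ with $\sigma/\log P\to\infty$, its storage is $(\eta+o(1))P\sigma$, and each of $C_R$, $C_W$, $C_A$ is at most $\eta d(1+2\epsilon)r+o(1)$. For $d=1$, the cost bounds hold in every single round. With a key, $\eta$ can be replaced by $1$.
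\end{theorem}

\begin{theorem}[Converse]\label{conv}
In both cases, for all $N\geq2$, $r$, $\Lambda\geq0$ and every integer $M\geq6$,
\begin{align}
\kappa(r,\Lambda)\geq\alpha\Big(1-\frac5M\Big)\left(1+\left\lfloor\frac{\log(1/r)}{\log\big(N^2M^5\lceil1+\Lambda\rceil\big)}\right\rfloor\right).
\end{align}
\end{theorem}

\begin{remark}
Take $r=0.01$, $\epsilon=0.1$, $d=1$ and $b=1000$. The costs tend to at most $1.2\eta r$, and the leakage is at most $5028$ bits per round for every $P$. For $P=10^8$, a fixed permutation leaks about $8\times10^6$ bits per round in the long run.
\end{remark}

\begin{remark}
In \cite{VU}, a user reads $Pr'$ subpackets and then updates a different set of $Pr$. This can be run as two rounds of the scheme with $d=1$ and $b\geq1/(\epsilon\min\{r,r'\})$, where each round uses its own value of $k$. The total communication cost is then at most $\frac{2(1+2\epsilon)(r+r')}{1-1/N}+o(1)$, at minimum storage. The lowest total cost in \cite{VU} is $\frac{2(r+r')}{1-2/N}$ plus index terms, with storage of order $L^2/B$. In exchange, we need users that take turns, and longer subpackets: our index terms are negligible only when $\sigma\gg r^{-1}\log P$.
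\end{remark}

\begin{remark}
A storage constraint is needed in case 1. For $N\geq4$, applying \cite{JJ} to each requested subpacket gives zero leakage and reading cost $O(r)$ for long subpackets. Case 2 shows that such a saving is impossible for the access cost.
\end{remark}

\begin{remark}
We do not determine the optimal writing cost. Since the scheme uploads about as much as it downloads, its total cost in case 1 is asymptotically within a factor of two of the optimum in parts (a) and (c). For $d\geq2$, the costs are averages, and some rounds are much heavier than others. The budget \eqref{indices} is also an average and is not a separate guarantee for each user.
\end{remark}

\section{Proposed Scheme}\label{scheme}

\subsection{General Scheme With an Example}

In this section, we prove Theorem~\ref{ach}. Let
\begin{align}
\tau=b^d,\qquad B=db,\qquad g=\lceil\epsilon k/B\rceil.
\end{align}

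\emph{Initialization:} To \emph{share} a string, split it into equal parts $v_1,\dotsc,v_{N-1}$ and draw a fresh uniform $v_0$ of the same length. Database $n<N$ stores $v_n+v_0$, and database $N$ stores $v_0$. Each share is uniform and independent of the string, and the total size is $\eta$ times that of the string.

The databases have $P$ \emph{slots}. Subpacket $i$ is shared in slot $\pi(i)$, where $\pi$ is initially a uniformly random permutation. Each slot has a \emph{stamp}, which is the last round in which it was visited, initially $0$. A \emph{table} holding $\pi$ and the stamps modulo $\tau$ is also shared. It has $O(P\log P)$ bits.

Call an integer interval $((i-1)b^j,ib^j]$ with $i\in\mathbb{Z}$ and $0\leq j<d$ \emph{aligned}. The maximal aligned intervals contained in $(-\infty,t]$ partition it. After round $t$, a \emph{segment} is a nonempty set consisting of all slots whose stamps lie in one of these intervals.

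Every slot will be visited at least once in any $\tau$ consecutive rounds. Hence all stamps lie in $(t-\tau,t]$ and can be recovered from the table. This range meets $b$ of the maximal intervals of length $b^{d-1}$, and there are at most $b-1$ maximal intervals of each smaller length. Thus, there are at most $B$ segments.

\emph{Reading Phase:} User $t$ downloads the table. The slots congruent to $t$ modulo $\tau$ are called \emph{swept}. For the $j$th segment after round $t-1$, let $A_j$ be the set of subpackets in its unswept slots. The user computes the rounded counts
\begin{align}
u_j=\left\lceil\frac{|A_j\cap X^{[t]}|}{g}\right\rceil,\qquad U^{[t]}=(u_1,\dotsc,u_B),
\end{align}
with $u_j=0$ for unused indices $j$. The user extends $A_j\cap X^{[t]}$ to a set $A_j'\subseteq A_j$ of size $\min\{gu_j,|A_j|\}$ by adding the lowest-numbered remaining subpackets. The \emph{visited} slots are
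\begin{align}
O^{[t]}=\{\text{swept slots}\}\cup\bigcup_j\pi(A_j'),
\end{align}
and their stamps are set to $t$.

Let $j(t)$ be the largest $j<d$ such that $b^j$ divides $t$. Let $\mathcal{R}^{[t]}$ be the set of slots whose stamps now lie in $(t-b^{j(t)},t]$. This is the newest segment. It consists of $O^{[t]}$ and the unvisited parts of some earlier segments. Every other segment is the unvisited part of a single earlier segment. The user sends $\mathcal{R}^{[t]}$ in increasing order and downloads these slots, which contain all of $X^{[t]}$.

\emph{Writing Phase:} The user adds the updates and rearranges the downloaded subpackets within $\mathcal{R}^{[t]}$ by a fresh uniformly random permutation. The user then uploads fresh shares of these slots and of the updated table.

As an example, let $P=12$, $k=3$, $d=1$, $b=6$, and take $g=2$ for illustration. Suppose that after round 1, slots $\{3,4,6,8,11,12\}$ have stamp 0 and slots $\{1,2,5,7,9,10\}$ have stamp 1. In round 2, slots 2 and 8 are swept. If the requested subpackets are in slots 4, 11 and 5, the counts are $(2,1)$, which are rounded to $u_1=u_2=1$. The user adds one subpacket of the second segment, say the one in slot 9, and reshuffles $\{2,4,5,8,9,11\}$. Apart from the swept slots, the databases see two uniformly chosen slots from each segment. A request with counts $(1,2)$ would produce the same distribution.

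\emph{Costs:} At most $\lceil P/\tau\rceil\leq\epsilon k+1$ slots are swept, and $\sum_j|A_j'|\leq k+B(g-1)\leq(1+\epsilon)k$. Hence $|O^{[t]}|\leq(1+2\epsilon)k+1$, and
\begin{align}
\sum_{t\leq T}|\mathcal{R}^{[t]}|\leq\big((1+2\epsilon)k+1\big)\sum_{t\leq T}b^{j(t)}\leq\big((1+2\epsilon)k+1\big)\,dT,
\end{align}
because $j(t)=j$ for at most $T/b^j$ rounds. Each slot costs $\eta\sigma+O(\log P)$ bits in each of the three measures. The table costs $o(P\sigma)$ bits per round. This gives the stated costs and storage. For $d=1$, we have $\mathcal{R}^{[t]}=O^{[t]}$, so the bounds hold in each round.

With a key, database 1 alone stores the slots and the table, encrypted with one-time pads indexed by the round and the slot. A slot was last uploaded at the right end of its interval, so the user knows which pad to remove. This replaces $\eta$ by 1.

\subsection{Information Leakage}

\begin{lemma}\label{uniform}
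Given the inputs, $U^{[1:t]}$ and $O^{[1:t-1]}$, the distribution of $O^{[t]}$ depends only on $U^{[t]}$ and $O^{[1:t-1]}$.
\end{lemma}

\begin{proof}
Fix the inputs. We reveal information round by round and maintain the following invariant: the set of subpackets in each segment is known, and the bijections from these sets to the slots of the segments are independent and uniform. This holds initially.

In round $t$, first reveal which subpackets occupy the swept slots of each segment. This determines $A_j$, $U^{[t]}$ and $A_j'$. The bijections from the sets $A_j$ to the unswept slots remain independent and uniform. Hence the sets $\pi(A_j')$ are independent uniform subsets of the unswept slots of their segments, of sizes $\min\{gu_j,|A_j|\}$. The slots of the segments, and therefore the numbers $|A_j|$, are determined by $O^{[1:t-1]}$. This proves the claim for round $t$.

Next reveal $O^{[t]}$. The bijections on the unvisited parts of the segments remain independent and uniform. The writing phase combines $O^{[t]}$ with some of these parts under a fresh uniform bijection, which restores the invariant.
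\end{proof}

Every share or ciphertext given to a database is fresh and uniform, and the sets $\mathcal{R}^{[t]}$ are determined by $O^{[1:t]}$. So the view can be generated from $O^{[1:T]}$ without the inputs. The distribution of $O^{[1:T]}$ depends on the inputs only through $X^{[1:T]}$, which proves \eqref{values}. By the chain rule and Lemma~\ref{uniform},
\begin{align}
I(X^{[1:T]};G_n^{[T]})\leq I(X^{[1:T]};U^{[1:T]},O^{[1:T]})\leq\sum_{t\leq T}H(U^{[t]}).
\end{align}
The $B$ nonnegative entries of $U^{[t]}$ sum to at most $k/g+B\leq B(1+1/\epsilon)$. The number of such vectors is
\begin{align}
\binom{\lfloor B(1+1/\epsilon)\rfloor+B}{B}\leq\big(e(2+1/\epsilon)\big)^B.
\end{align}
This gives \eqref{leakbound} and completes the proof of Theorem~\ref{ach}.

\section{Converse}\label{converse}

The idea is as follows. Each user requests some data from a few randomly chosen earlier time intervals. The leakage is too small for the databases to tell which intervals were chosen. So either the user fetches data from all candidate intervals, which is expensive, or nearly all the data of each interval has already been moved. Moving it costs one full unit at each time scale.

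Fix $N,r,\Lambda,M$ and a sequence of schemes as in Section~\ref{problem}. All $o(\cdot)$ terms in Sections~\ref{hard}--\ref{sum} refer to $P\to\infty$ and are uniform over rounds and intervals. We use two standard facts \cite{CT}. By Han's inequality, if $E$ is an independent uniform $\mu$-subset of the $v$ coordinates of a vector $V$, then
\begin{align}\label{han}
H(V_E|Y,E)\geq\frac{\mu}{v}H(V|Y).
\end{align}
By Pinsker's inequality, total variation distance is at most the square root of the divergence in bits.

\subsection{Input Distribution}\label{hard}

Define
\begin{align}
&m=N^2M^2\lceil1+\Lambda\rceil,\qquad p=mM^2,\qquad D=pM,\qquad h=\lfloor\log_D(1/r)\rfloor,\\
&\nu=\lfloor1/r\rfloor,\qquad \mu=\lfloor k/(mM)\rfloor,\qquad k_0=k-m\mu.
\end{align}
Then $D^h\leq\nu$, $k_0\geq(1-1/M)k$, and $\mu=\Theta(k)$. Our goal is $\kappa\geq\alpha(1-5/M)(h+1)$.

Fix disjoint sets $F_1,\dotsc,F_\nu$ of $k_0$ subpackets each, and extend them by $F_{t+\nu}=F_t$. For an interval $J$ of at most $\nu$ rounds, $F_J=\bigcup_{s\in J}F_s$ has $k_0|J|$ elements. A \emph{level $j$ interval} is an interval $((i-1)D^j,iD^j]$ with $i\geq1$.

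For each round $t$ and each $i\in\{1,\dotsc,m\}$, draw an independent uniform pair
\begin{align}
\theta_{t,i}=(j,l)\in\{0,\dotsc,h-1\}\times\{(i-1)M^2+1,\dotsc,iM^2\}.
\end{align}
This pair \emph{points to} the level $j$ interval $J$ that lies $l$ positions before the one containing $t$, if it exists. In that event, draw a uniform $\mu$-subset of $F_J$. If $h=0$, nothing is drawn. We call these pairs and subsets the \emph{choices}.

Let $X^{[t]}$ be the union of $F_t$ and the subsets drawn in round $t$, filled up to size $k$ with the lowest unused indices. The updates are uniform on $F_t$ and zero elsewhere, and $W^{[0]}$ is uniform. These values are mutually independent and independent of the choices.

The next lemma divides the cost of round $t$ among the earlier rounds.

\begin{lemma}\label{transfer}
In both cases, there are variables $z_n(s,t)\geq0$, for $1\leq s<t\leq s+2\nu$, each a function of $G_n^{[t]}$, with the following properties. Let $J=(s_0,s_1]$ with $s_0\geq0$ and $1\leq|J|\leq\nu$, and write $Z(J,t)=\sum_n\sum_{s\in J}z_n(s,t)$.
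\begin{enumerate}
\item[(a)] $\sum_n\sum_s\E z_n(s,t)$ is at most $o(k\sigma)$ plus the expected cost of round $t$ in bits, where the cost is the download in case 1 and the access charge in case 2.
\item[(b)] $\sum_{u=s_1+1}^{s_1+\nu}\E Z(J,u)\geq\alpha k_0\sigma|J|-o(k\sigma)$.
\item[(c)] If $s_1<t\leq s_1+\nu$ and the value $\vartheta$ of $\theta_{t,i}$ points to $J$, then
\begin{align}\label{key}
\mu\sigma\leq\frac{\mu}{\alpha k_0|J|}\sum_{u=s_1+1}^{t-1}\E Z(J,u)+\E\big[\min\{Z(J,t),\mu\sigma\}\,\big|\,\theta_{t,i}=\vartheta\big]+o(k\sigma).
\end{align}
\end{enumerate}
\end{lemma}

In the proofs, $V$ is the vector of the values of the subpackets in $F_J$ after round $s_1$. In part (c), $E$ is the subset drawn for $\theta_{t,i}$. We begin with the simpler case.

\subsection{Proof of Lemma~\ref{transfer} for Case 2}

Let $z_n(s,t)$ be the charge in round $t$ for the cells of database $n$ whose most recent earlier access was in round $s$. Part (a) is immediate.

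For $t'\geq s_1$, consider the cells that are accessed in $J$ and again in $(s_1,t']$. Let $R_{t'}$ list their addresses and their contents after round $s_1$. With one continuation bit per entry, this list has a prefix-free description of $1+\sum_{u=s_1+1}^{t'}Z(J,u)$ bits. Let $\Gamma_{t'}$ consist of $W^{[0]}$, the key, all randomness of the scheme, the updates outside $J$, and the choices up to round $t'$. Given $\Gamma_{t'}$, the vector $V$ is uniform.

The pair $(\Gamma_{t'},R_{t'})$ determines the execution of the rounds in $(s_1,t']$. Indeed, $\Gamma_{t'}$ determines the storage after round $s_0$. When a cell is first accessed after round $s_1$, it is either in the list or unchanged since round $s_0$.

For $t'=s_1+\nu$, every subpacket of $F_J$ is read in $(s_1,t']$. Subtracting the known later updates gives $V$. Hence $H(R_{t'})\geq k_0\sigma|J|$, which proves (b).

For (c), let $\Theta$ be the choices of round $t$, and condition on $\theta_{t,i}=\vartheta$. Since $\Theta$ is independent of $(\Gamma_{t-1},V,R_{t-1})$, inequality \eqref{han} gives
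\begin{align}\label{c2}
H(V_E|R_{t-1},\Gamma_{t-1},\Theta)\geq\mu\sigma-\frac{\mu}{k_0|J|}\Big(1+\sum_{u=s_1+1}^{t-1}\E Z(J,u)\Big).
\end{align}
Given the conditioning variables, $V_E$ can be described either directly or by the entries of $R_t$ that are not in $R_{t-1}$. Using the shorter description and a flag takes at most $\min\{Z(J,t),\mu\sigma\}+2$ bits. The mean of this length bounds the left side of \eqref{c2}, which proves (c).

\subsection{Proof of Lemma~\ref{transfer} for Case 1}

Here a reply may depend on the whole state, so it cannot be traced to cells. We count consistent states instead. Write the storage as $\eta P\sigma+\rho$, so that $\rho+1=o(k\sigma)$. Until the last paragraph of this subsection, we condition on all the choices.

We use the following fact, also in conditional form. If $Y$ has distribution $\mathsf{P}$ and $\mathsf{R}\geq0$ sums to at most 1, then
\begin{align}\label{fact}
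\E\Big[\Big(\log\frac{\mathsf{R}(Y)}{\mathsf{P}(Y)}\Big)^+\Big]\leq1.
\end{align}
This holds because $(\log x)^+\leq x$.

\emph{The states are nearly uniform.} The joint state $S^{[s]}=(S_1^{[s]},\dotsc,S_N^{[s]})$ determines $W^{[s]}$, because the next user has no key and may request any subpacket. By \eqref{values}, $S_n^{[s]}$ is independent of the uniform vector $W^{[s]}$. Hence $H(S^{[s]})\geq H(S_n^{[s]})+P\sigma$. Summing over $n$ and using $\sum_nH(S_n^{[s]})\geq H(S^{[s]})$ gives
\begin{align}\label{minstorage}
H(S^{[s]})\geq\eta P\sigma.
\end{align}
So the divergence of $S^{[s]}$ from the uniform distribution on all joint states is at most $\rho$.

\emph{Definition of $z_n$.} Extend the scheme arbitrarily so that it can run from every joint state. For $s\leq t$, let $\cC_n(s,t)$ be the set of states which, if held by database $n$ after round $s$ and fed the messages that it received in $(s,t]$, would produce the replies that it gave. Let $\cL_n(s,t)$ be minus the logarithm of the fraction of its states that lie in $\cC_n(s,t)$. This is a function of $G_n^{[t]}$, and the function does not depend on the choices. It vanishes for $t=s$ and is nondecreasing in $t$. For $s<t$, define
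\begin{align}
\xi_n(s,t)&=\cL_n(s,t)-\cL_n(s,t-1)\geq0,\\
\zeta_n(s,t)&=\xi_n(s,t)-\xi_n(s-1,t),\qquad z_n(s,t)=\zeta_n(s,t)^+.
\end{align}

For an interval $K$, let $Y_K$ consist of the updates, the users' randomness and all conversations in the rounds of $K$. Let $\mathsf{P}$ denote true distributions. Let $\mathsf{Q}_s$ denote distributions in the experiment that starts after round $s$ from independent uniform states. Write $\imath(\cdot)=-\log\mathsf{P}(\cdot)$, and similarly $\imath(\cdot|\cdot)$.

Once the updates and the users' randomness are fixed, a given value of $Y_{(s,t]}$ occurs exactly when the joint state after round $s$ lies in $\prod_n\cC_n(s,t)$. Therefore,
\begin{align}\label{density}
\imath(Y_{(s,t]})=\sum_{u=s+1}^t\imath(\Delta^{[u]},\omega^{[u]})+\sum_n\cL_n(s,t)-\delta(s,t),\qquad
\delta(s,t)=\log\frac{\mathsf{P}(Y_{(s,t]})}{\mathsf{Q}_s(Y_{(s,t]})}.
\end{align}
By data processing and \eqref{fact},
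\begin{align}\label{delta}
0\leq\E\,\delta(s,t)\leq\rho,\qquad\E|\delta(s,t)|\leq\rho+2.
\end{align}

\emph{Proof of (a).} We first show that $\zeta_n$ is almost nonnegative. Under $\mathsf{Q}_{s-1}$, given $Y_{(s-1,t-1]}$, $\Delta^{[t]}$ and $\omega^{[t]}$, the conversations of round $t$ have probability $\prod_{n'}2^{-\xi_{n'}(s-1,t)}$. Multiplying by $2^{-\zeta_n(s,t)}$ gives
\begin{align}\label{box}
\frac{|\cC_n(s,t)|}{|\cC_n(s,t-1)|}\prod_{n'\neq n}\frac{|\cC_{n'}(s-1,t)|}{|\cC_{n'}(s-1,t-1)|}.
\end{align}
Different conversations in round $t$ give disjoint product sets in the numerator, all contained in the product set in the denominator. So \eqref{box} sums to at most 1, and the same holds for $\mathsf{R}=\mathsf{Q}_{s-1}2^{-\zeta_n(s,t)}$ as a function of $Y_{(s-1,t]}$. Since $-\zeta_n(s,t)=\log(\mathsf{R}/\mathsf{P})+\delta(s-1,t)$, inequalities \eqref{fact} and \eqref{delta} give
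\begin{align}\label{almost}
\E z_n(s,t)\leq\E\zeta_n(s,t)+\rho+3.
\end{align}
The sum of $\zeta_n(s,t)$ over the at most $2\nu$ values of $s$ telescopes to at most $\xi_n(t-1,t)=\cL_n(t-1,t)$. By \eqref{density} and \eqref{delta},
\begin{align}
\sum_n\E\cL_n(t-1,t)\leq H(Y_{\{t\}}|\Delta^{[t]},\omega^{[t]})+\rho.
\end{align}
Given $\Delta^{[t]}$ and $\omega^{[t]}$, the downloaded bits form a prefix-free description of $Y_{\{t\}}$. So this entropy is at most the expected download. With \eqref{almost}, this proves (a).

\emph{The factor $\eta$.} Let $K=(s_1,t']$ with $t'\leq s_1+\nu$. We claim that
\begin{align}\label{etabound}
I(V;Y_K)\leq\frac1\eta\sum_{u\in K}\E Z(J,u)+3\rho.
\end{align}
Define
\begin{align}
\Psi_n=\cL_n(s_0,s_1)+\cL_n(s_1,t')-\cL_n(s_0,t')=\sum_{u\in K}\sum_{s\in J}\zeta_n(s,u).
\end{align}
From \eqref{density} and \eqref{delta},
\begin{align}\label{e1}
I(Y_J;Y_K)\leq\sum_{n'}\E\Psi_{n'}+\rho.
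\end{align}

Let $A$ and $A'$ be the conversations of database $n$ in $J$ and in $K$. The vector $V$ is a function of $Y_J$, since every subpacket of $F_J$ is read in $J$. It is independent of $(A,A')$ by \eqref{values}. Hence,
\begin{align}\label{e2}
I(Y_J;Y_K)\geq I(V;Y_K)+I(A;A'|V)=I(V;Y_K)+I(A;A').
\end{align}

With independent initial states, we can factor
\begin{align}
\mathsf{Q}_{s_0}(A)=f(A)2^{-\cL_n(s_0,s_1)},\qquad\mathsf{Q}_{s_1}(A')=f'(A')2^{-\cL_n(s_1,t')}.
\end{align}
Here $f$ and $f'$ are the probabilities that the users, working with the other databases, send the messages in the conversation when database $n$ gives the replies in it. Now start from uniform states after round $s_0$, and redraw the states of all databases except $n$ uniformly after round $s_1$. In this experiment, $(A,A')$ has distribution
\begin{align}
f(A)f'(A')2^{-\cL_n(s_0,t')}=\mathsf{Q}_{s_0}(A)\mathsf{Q}_{s_1}(A')2^{\Psi_n}.
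\end{align}
The divergence of the true distribution from this one is nonnegative. With data processing, this gives
\begin{align}\label{e3}
\E\Psi_n\leq I(A;A')+\E\log\frac{\mathsf{P}(A)}{\mathsf{Q}_{s_0}(A)}+\E\log\frac{\mathsf{P}(A')}{\mathsf{Q}_{s_1}(A')}\leq I(A;A')+2\rho.
\end{align}
Combining \eqref{e1}, \eqref{e2} and \eqref{e3} yields $I(V;Y_K)\leq\sum_{n'\neq n}\E\Psi_{n'}+3\rho$. Averaging over $n$ and using $\zeta_n\leq z_n$ proves \eqref{etabound}.

\emph{Proof of (b).} For $K=(s_1,s_1+\nu]$, the uniform vector $V$ is a function of $Y_K$. The left side of \eqref{etabound} is then $k_0\sigma|J|$.

\emph{Proof of (c).} Let $K=(s_1,t-1]$, and suppose that the choices have $\theta_{t,i}=\vartheta$. Four applications of \eqref{density} show that
\begin{align}\label{cond}
\imath(Y_J|Y_K)-\imath(Y_J|Y_K,Y_{\{t\}})=\sum_n\sum_{s\in J}\zeta_n(s,t)+\delta'\leq Z(J,t)+\delta',
\end{align}
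where $\E|\delta'|\leq4(\rho+2)$. Since $V_E$ is a function of $Y_J$, the left side equals
\begin{align}
\imath(V_E|Y_K)+\log\frac{\mathsf{P}(Y_J|Y_K,Y_{\{t\}})}{\mathsf{P}(Y_J|Y_K,V_E)}.
\end{align}
The vector $V_E$ is also a function of $(Y_K,Y_{\{t\}})$, because user $t$ reads the subpackets in $E$. By \eqref{fact}, the negative part of the last logarithm has mean at most 1. Applying \eqref{fact} with the uniform distribution also gives $\E(\imath(V_E|Y_K)-\mu\sigma)^+\leq1$. Thus $\imath(V_E|Y_K)$ is bounded by both $Z(J,t)$ and $\mu\sigma$, up to errors whose positive parts have small means. Taking expectations,
\begin{align}\label{trunc}
H(V_E|Y_K)\leq\E\min\{Z(J,t),\mu\sigma\}+4\rho+10.
\end{align}

Finally, we average over the choices. This gives (a) and (b) as stated. For (c), we average \eqref{trunc} given $\theta_{t,i}=\vartheta$. The distribution of $(V,Y_K)$, and that of $Z(J,u)$ for $u<t$, depend only on the choices before round $t$. By \eqref{han}, the average of $H(V_E|Y_K)$ over $E$ is at least $\mu\sigma-\frac{\mu}{k_0|J|}I(V;Y_K)$. Substituting \eqref{etabound} gives \eqref{key}.

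\subsection{Proof of Theorem~\ref{conv}}\label{sum}

Let $T$ be a multiple of $D^h$. The \emph{level} of a pair of rounds $s<t$ is the largest $j\leq h$ for which $s$ and $t$ lie in different level $j$ intervals. Define
\begin{align}
a_j=\frac{1}{T\alpha k_0\sigma}\sum_n\ \sum_{\substack{(s,t)\text{ of level }j\\ t\leq\min\{T,\,s+2\nu\}}}\E z_n(s,t).
\end{align}
By Lemma~\ref{transfer}(a),
\begin{align}\label{budget}
\frac{\E[\text{cost of rounds $1$ to $T$}]}{Tk\sigma}\geq\alpha\Big(1-\frac1M\Big)\sum_{j=0}^ha_j-o(1).
\end{align}

\emph{The top level.} Apply Lemma~\ref{transfer}(b) to the level $h$ intervals that end by round $T-\nu$. All pairs involved have level $h$, and none is used twice. Hence,
\begin{align}\label{top}
a_h\geq1-2\nu/T-o(1).
\end{align}
If $h=0$, this suffices, so assume $h\geq1$.

\emph{Use of the leakage budget.} Given $X^{[1:T]}$, the view is independent of the choices. The $\theta_{t,i}$ are mutually independent. Therefore, \eqref{indices} gives
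\begin{align}
\sum_{t\leq T}\sum_{i\leq m}I(\theta_{t,i};G_n^{[T]})\leq\Lambda T.
\end{align}
Let $\gamma_n(t,i,\vartheta)$ be the total variation distance between the distribution of $G_n^{[T]}$ and its distribution given $\theta_{t,i}=\vartheta$. Each $\theta_{t,i}$ has $hM^2$ equally likely values. By the inequalities of Pinsker and Jensen,
\begin{align}\label{tv}
\sum_n\sum_{t,i,\vartheta}\gamma_n(t,i,\vartheta)\leq N\cdot hM^2\cdot Tm\sqrt{\Lambda/m}\leq\frac{hpT}{M}.
\end{align}

Let $\phi_n=\min\{1,\sum_{s\in J}z_n(s,t)/(\mu\sigma)\}$. This is a function of $G_n^{[T]}$ with values in $[0,1]$, so conditioning on $\theta_{t,i}=\vartheta$ raises its mean by at most $\gamma_n(t,i,\vartheta)$. Also,
\begin{align}
\min\Big\{\frac{Z(J,t)}{\mu\sigma},1\Big\}\leq\sum_n\phi_n\leq\frac{Z(J,t)}{\mu\sigma}.
\end{align}
Dividing \eqref{key} by $\mu\sigma$ therefore gives
\begin{align}\label{key2}
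1\leq\frac{\sum_{u=s_1+1}^{t-1}\E Z(J,u)}{\alpha k_0\sigma|J|}+\frac{\E Z(J,t)}{\mu\sigma}+\sum_n\gamma_n(t,i,\vartheta)+o(1).
\end{align}

\emph{The lower levels.} Let $j<h$. Call $(J,t)$ \emph{good at level $j$} if $J\subseteq(0,T]$ is one of the first $D-p$ level $j$ intervals of a level $j+1$ interval, and $t$ lies in one of the next $p$ level $j$ intervals. There are $(1-1/M)pT$ such pairs. For each of them, all $(s,u)$ with $s\in J$ and $s_1<u\leq t$ have level exactly $j$, and $t\leq s_1+\nu$. Each good pair corresponds to one triple $(t,i,\vartheta)$ that points to $J$, and different good pairs give different triples.

Sum \eqref{key2} over the good pairs at level $j$. Each $J$ occurs $p|J|$ times, so the first terms sum to at most $pTa_j$. The second terms sum to at most $Ta_j\alpha k_0/\mu$. Since $\alpha\leq2$ and $p\mu=(M-o(1))k$, this is at most $pTa_j(2/M+o(1))$. Now sum over $j<h$, use \eqref{tv}, and divide by $pT$:
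\begin{align}
h\Big(1-\frac1M\Big)\leq\Big(1+\frac2M+o(1)\Big)\sum_{j<h}a_j+\frac hM+o(1).
\end{align}
Hence $\sum_{j<h}a_j\geq h(1-4/M)-o(1)$. Substitute this and \eqref{top} into \eqref{budget}. Letting $T\to\infty$ and then $P\to\infty$ gives
\begin{align}
\kappa(r,\Lambda)\geq\alpha\Big(1-\frac1M\Big)\Big(1-\frac4M\Big)(h+1)\geq\alpha\Big(1-\frac5M\Big)(h+1).
\end{align}
Since $D=N^2M^5\lceil1+\Lambda\rceil$, this is Theorem~\ref{conv}.

\subsection{Proof of Theorem~\ref{staircase}}

For (a), fix $\epsilon$ and $M$. Apply Theorem~\ref{ach} with $d=\lceil1/\beta\rceil$ and $b=\lceil(\epsilon r)^{-1/d}\rceil$. Since $1/d<\beta$, the leakage \eqref{leakbound} is below $r^{-\beta}$ for small $r$, so $\kappa\leq\alpha d(1+2\epsilon)$. The ratio of logarithms in Theorem~\ref{conv} tends to the non-integer $1/\beta$, so $\kappa\geq\alpha d(1-5/M)$ for small $r$. Let $\epsilon\to0$ and $M\to\infty$.

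For (b), Theorem~\ref{ach} with $\epsilon=(c-d)/(2d)$ and $b=\lceil(\epsilon r)^{-1/d}\rceil$ gives $\kappa\leq\alpha c$ at leakage $O(r^{-1/d})$. Conversely, choose $M$ with $(1-5/M)(d+1)>c$. If $\kappa(r,\Lambda)\leq\alpha c$, the floor in Theorem~\ref{conv} is less than $d$. This means that $N^2M^5\lceil1+\Lambda\rceil>r^{-1/d}$.

For (c), take $b=\lfloor\Lambda/\log^2(1/r)\rfloor$ and $d=\lceil\log_b(1/(\epsilon r))\rceil$. For fixed $\epsilon$ and small $r$, the leakage \eqref{leakbound} is at most $\Lambda$, and $d=(1+o(1))\log(1/r)/\log\Lambda$. For fixed $M$, the last factor in Theorem~\ref{conv} has the same asymptotic value. Again let $\epsilon\to0$ and $M\to\infty$.

\section{Conclusions}

We studied private top $r$ sparsification over an unlimited number of rounds, with perfectly private values and a budget on the index leakage. For long subpackets and small $r$, the optimal reading cost at minimum storage is a staircase whose $d$th step lies at $\Theta(r^{-1/d})$ bits of leakage per round. The optimal access cost follows the same staircase when storage and keys are unlimited. One scheme, based on segments formed in time and on rounded counts, attains both. The constants that locate each step, the optimal writing cost, the case of short subpackets, and the sharp cost for budgets that are at most polylogarithmic in $1/r$ are not determined here.

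\end{document}
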